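# A Bennett Inequality without Convexity and Its Application to Lipschitz Functionals of Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Bennett inequality for bounded functions on product spaces, under a condition on their behaviour when a random fraction of the coordinates is resampled. It contains Bousquet's inequality for suprema of bounded empirical processes. For i.i.d. observations and any countable class of $[0,1]$-valued functions, it extends that inequality to every measurable functional of the process that is 1-Lipschitz for the uniform norm, convex or not. The rate function and the constant in front of the weak variance are unchanged. The remainder involves the expected supremum on a subsample, and its order is optimal in the worst case over an explicit range of confidence levels. For bounded Glivenko–Cantelli classes we also obtain the Gaussian isoperimetric bound in the limit.

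***Une inégalité de Bennett sans convexité et son application aux fonctionnelles lipschitziennes de processus empiriques***

**Résumé.** *Pour des observations i.i.d. et une classe dénombrable de fonctions à valeurs dans $[0,1]$, nous étendons l'inégalité de Bousquet aux fonctionnelles mesurables du processus empirique qui sont 1-lipschitziennes pour la norme uniforme. La fonction de taux et la constante devant la variance faible sont conservées. Le reste dépend de l'espérance du supremum sur un sous-échantillon.*

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random variables with law $P$ on a Polish space $\mathcal X$, and let $\mathcal F$ be a countable class of measurable functions from $\mathcal X$ to $[0,1]$. Write $\|\cdot\|$ for the norm of $\ell_\infty(\mathcal F)$, and put
$$V(y)=\big(f(y)-\mathbb E f(X_1)\big)_{f\in\mathcal F},\qquad S_k=\sum_{i=1}^kV(X_i),\qquad m_k=\mathbb E\|S_k\| .$$
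The sequence $m_k$ is nondecreasing, $m_k/k$ is nonincreasing, and $m_1\le1$. Let $\sigma>0$ satisfy $\sigma^2\ge\sup_f\operatorname{Var}f(X_1)$. A *Lipschitz statistic* is a measurable function of the sample of the form
$$Z=F(S_n),\qquad\text{where } |F(u)-F(u')|\le\|u-u'\|\ \text{ for all }u,u'.$$
Suprema are Lipschitz statistics. So are min–max values $\inf_a\sup_b\sum_if_{a,b}(X_i)$, the $j$-th largest of the sums $\sum_if(X_i)$, and each eigenvalue of a sum of i.i.d. symmetric matrices with spectrum in $[0,1]$. In these last examples $F$ is in general neither convex nor concave.

For suprema, Bousquet [3] put Talagrand's inequality [15] in Bennett's form, with variance factor $n\sigma^2+2\mathbb E[Z]$. Klein and Rio [8] treated non-identical laws and left deviations, with weaker rate functions. We ask what this inequality becomes without convexity. We give a theorem on product spaces, apply it to all Lipschitz statistics, and show that the resulting remainder cannot be reduced.

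Let $h(x)=(1+x)\log(1+x)-x$ and $\psi(\lambda)=e^\lambda-1-\lambda$, and let $\Phi$ be the standard normal distribution function. We write $\mathbb E_i$ for integration in the $i$-th variable alone.

## 2. Main Results

In the first result the independent variables $X_i$ may have different laws $P_i$. A *tilt* is a family $g=(g_1,\dots,g_n)$ of bounded measurable functions on $\mathcal X$ with $g_i\le1$ and $\int g_i\,dP_i=0$. Put $|g|^2=\sum_i\int g_i^2\,dP_i$. Given $w\in(0,1)$ and $y\in\mathcal X^n$, let $K_gH(y)$ be the integral of a function $H$ against the product of the measures
$$\kappa_i=(1-w)\delta_{y_i}+w(1-g_i)P_i .$$
Thus each coordinate is replaced, with probability $w$, by a draw from a tilted law.

**Theorem 2.1.** *Let $\lambda>0$, $w=2\psi(\lambda)/(\lambda+2\psi(\lambda))$ and $b,c,s\ge0$. Let $Z$ and $U$ be bounded measurable functions on $\mathcal X^n$. Suppose that, at every point and for every $i$,*
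$$-b\le Z-\mathbb E_iZ\le1,\qquad -b\le U-\mathbb E_iU\le1. \tag{1}$$
*Suppose also that, at every point and for every tilt $g$ with values in $[-b,1]$,*
$$Z-K_gZ\le w(U+s|g|)+c,\qquad U-K_gU\le w(U+s|g|). \tag{2}$$
*Then*
$$\log\mathbb E\big[e^{\lambda(Z-\mathbb E[Z])}\big]\le\lambda c+\psi(\lambda)\big(s^2+2\mathbb E[U]\big).$$

A bounded function that meets the conditions of [3, Theorem 2.1] at every point satisfies (1) and (2) with $U=Z$, $c=0$ and $s^2=n\sigma^2$. This is checked in the appendix. We therefore recover, with its exact constants, the case $u=1$ of that theorem, which is the case used in [3] for suprema.

The freedom to take $U\ne Z$ leads to our main theorem. From now on the setting is that of Section 1.

**Theorem 2.2.** *Let $Z$ be a Lipschitz statistic, let $k\in\{1,\dots,n\}$, and put*
$$v_k=n\sigma^2+8\,\frac nk\,m_k .$$
*For all $\lambda\ge0$,*
$$\log\mathbb E\big[e^{\lambda(Z-\mathbb E[Z]-2m_k)}\big]\le v_k\psi(\lambda).$$
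*Consequently, for all $x>0$,*
$$\mathbb P\big[Z\ge\mathbb E[Z]+2m_k+x\big]\le\exp\Big(-v_k\,h\Big(\frac x{v_k}\Big)\Big) \tag{3}$$
*and*
$$\mathbb P\Big[Z\ge\mathbb E[Z]+\sqrt{2n\sigma^2x}+4\rho(x)\Big]\le e^{-x},\qquad\text{where }\ \rho(x)=\min_{1\le k\le n}\Big(m_k+\frac{nx}k\Big). \tag{4}$$

The theorem also applies to $-Z$, so it controls both tails. It makes no entropy or combinatorial assumption on $\mathcal F$. Unlike [3], it needs functions that are bounded on both sides. Ranges other than $[0,1]$ are handled by scaling.

We know of three earlier ways to bound a general Lipschitz statistic.

- The bounded differences inequality [12] gives the deviation $\sqrt{nx/2}$, however small $\sigma$ is.
- Martingale inequalities of Bernstein type [12] give a variance factor of order $n\mathbb E\|V(X_1)\|^2$. This can be of order $n$ while $\sigma$ is arbitrarily small.
- Applying [3] to $Z-\mathbb E[Z]\le\|S_n\|+m_n$ costs a shift $2m_n$, which can be much larger than $\sigma\sqrt n$.

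In contrast, $\rho(x)=o(\sqrt n)$ for fixed $x$ as soon as $m_k/k\to0$, that is, for every Glivenko–Cantelli class. To see this, take $k=\lceil A\sqrt n\rceil$ with $A$ large. The main term of (4) is then the one in Bernstein's inequality for a single sum.

For a quantitative example, suppose that $m_k\le\sigma\sqrt{kD}+D$ for all $k$, with $D\ge1$. Then $\rho(x)\le C\big((n\sigma^2Dx)^{1/3}+D+x\big)$, where $C$ denotes an absolute constant. For a class of sets of VC dimension $d\ge1$ and $\sigma\le1$, one may take $D=Cd\log(e/\sigma)$; see [5].

For $Z=\|S_n\|$, the remainder in [3] is at most $2\sqrt{m_nx}+x/3$, whereas $\rho(x)\ge2\sqrt{m_nx}$. The next result shows that the larger remainder is unavoidable once convexity is dropped, whatever the growth of the expected suprema.

**Theorem 2.3.** *Let $\mu_1\le\dots\le\mu_n$ be positive numbers with $\mu_1\le1$ and $\mu_k/k$ nonincreasing. Let $\sigma>0$ and $27\le x\le\mu_n$. There exist a law $P$, a finite class of indicators with variances at most $\sigma^2$ and with $m_k\le\mu_k$ for all $k\le n$, and a Lipschitz statistic $Z$ such that*
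$$\mathbb P\Big[Z\ge\mathbb E[Z]+\frac1{27}\min_{1\le k\le n}\Big(\mu_k+\frac{nx}k\Big)\Big]\ge e^{-x}.$$

For instance, take $\mu_k=\sqrt k$ and $\sigma^2=1/n$, and fix $x$. By [3], suprema deviate by $O(n^{1/4})$. By Theorems 2.2 and 2.3, the worst deviation of a Lipschitz statistic has exact order $n^{1/3}$. So the variance factor $n\sigma^2+2m_n$ cannot be kept, even with larger constants.

The last result replaces the exponential bound by the Gaussian distribution function in the limit. It is the analogue of the inequality of Borell [2] and Sudakov and Tsirelson [14], but it does not require the process to satisfy a central limit theorem.

**Theorem 2.4.** *Assume that $m_k/k\to0$, and let $s\ge0$ and $\varepsilon>0$. There is an $n_0$, depending only on $s$, $\varepsilon$ and the sequence $(m_k)$, such that for all $n\ge n_0$, all Lipschitz statistics $Z$ and all real $a$,*
$$\mathbb P\big[Z\le a+(\sigma s+\varepsilon)\sqrt n\big]\ge\Phi\big(\Phi^{-1}(\mathbb P[Z\le a])+s\big)-\varepsilon .$$

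In particular, $Z$ exceeds a median by more than $(\sigma s+\varepsilon)\sqrt n$ with probability at most $1-\Phi(s)+\varepsilon$. A single sum shows that $1-\Phi(s)$ cannot be lowered.

## 3. Sketch of the proofs

The convex distance and coupling methods of Talagrand [15], Marton [11] and Samson [13] attach to each point $y$ a probability measure whose one-dimensional marginals are close to $y$. Marginals are enough to bound the integral of a convex function from below, but they are not enough for a general Lipschitz function. Our main observation is that the attached measure can be taken to be a *product* measure. The displacement of $S_n$ is then a sum of independent vectors, of which only about $wn$ are nonzero.

We build this measure one factor at a time. Let $H$ be bounded and measurable, and allow $g_i$ to depend measurably on $y_1,\dots,y_{i-1}$. Define
$$H_i=\int H\,d(\kappa_1\otimes\dots\otimes\kappa_i\otimes P_{i+1}\otimes\dots\otimes P_n),$$
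$$\xi_i(z)=\int H\,d(\kappa_1\otimes\dots\otimes\kappa_{i-1}\otimes\delta_z\otimes P_{i+1}\otimes\dots\otimes P_n)-H_{i-1}.$$
The function $\xi_i$ involves only the $y_j$ and $g_j$ with $j<i$, so it may be used to choose $g_i$.

**Lemma 3.1.** *We have $H_0=\mathbb E[H]$, $H_n=K_gH(y)$ and $\int\xi_i\,dP_i=0$. The values of $\xi_i$ lie between the infimum and the supremum of $H-\mathbb E_iH$. Moreover,*
$$H_i-H_{i-1}=(1-w)\xi_i(y_i)-w\int g_i\xi_i\,dP_i. \tag{5}$$

The second lemma compares a tilted sample with an i.i.d. one by rejection sampling. A related coupling is used in smoothed online learning [6]. When all $P_i$ equal $P$, put $Tg_i=(\int fg_i\,dP)_{f\in\mathcal F}$. Since $g_i$ is centered, the Cauchy–Schwarz inequality gives
$$\sum_{i=1}^n\|Tg_i\|\le\sqrt n\,\sigma|g|. \tag{6}$$

**Lemma 3.2.** *Let $g$ be a tilt with values in $[-1,1]$, and let the $Y_i$ be independent with laws $(1-g_i)P$. For every $I\subset\{1,\dots,n\}$ and every integer $k\ge1$,*
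$$m_{|I|}\le m_k\Big(1+\frac{|I|}k\Big),\qquad\mathbb E\Big\|\sum_{i\in I}\big(V(Y_i)+Tg_i\big)\Big\|\le m_k\Big(1+\frac{2|I|}k\Big).$$

For Theorem 2.1 we choose $g_i=\xi_i$. Then (5) expresses $K_gH$ through a martingale minus a multiple of its predictable variation, which is the combination controlled by Freedman's exponential supermartingale [4].

For Theorem 2.2 we let $U$ be the rescaled average of the norm of the process over random subsamples, and we verify (2) with Lemma 3.2. The ratios $m_k/k$ that arise here also appear in Marchina's martingale bounds for suprema [10].

For Theorem 2.3 we truncate a binomial count. The example is in the spirit of the classical non-convex counterexample on the discrete cube [9, Chapter 1].

For Theorem 2.4 we choose $g_i$ so that $\Phi(\Phi^{-1}(H_i)+t_i)$ is nearly a martingale, for a suitable nonincreasing sequence $t_i$. This is inspired by martingale proofs of Gaussian isoperimetry such as [1].

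## Appendix: Detailed Proofs

*Proof of Lemma 3.1.* The values of $H_0$ and $H_n$ follow from the definition. By Fubini's theorem, $\xi_i(z)$ is jointly measurable in $z$ and $y$, and it is an average of $H-\mathbb E_iH$ over points whose $i$-th coordinate is $z$. This gives its range and shows that it is centered. Finally, $H_i-H_{i-1}=\int\xi_i\,d\kappa_i$, which is (5). □

*Proof of Lemma 3.2.* Let $X_1',X_2',\dots$ be i.i.d. with law $P$, each accompanied by an independent uniform variable, and put $S_j'=\sum_{l\le j}V(X_l')$. Let $\tau$ be an integrable stopping time for this sequence of pairs, and let $\nu=\lceil\tau/k\rceil$.

The integer $k\nu-\tau$ is known at time $\tau$. Given the past at that time, every coordinate of $S'_{k\nu}-S'_\tau$ is therefore centered. Also, the event $\{\nu\ge j\}=\{\tau>(j-1)k\}$ is independent of $S'_{jk}-S'_{(j-1)k}$. Jensen's inequality and the triangle inequality give
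$$\mathbb E\|S'_\tau\|\le\mathbb E\|S'_{k\nu}\|\le m_k\sum_{j\ge1}\mathbb P[\nu\ge j]\le m_k\Big(1+\frac{\mathbb E[\tau]}k\Big). \tag{7}$$
The choice $\tau=|I|$ proves the first assertion.

For the second, treat the indices $i\in I$ one after another. For index $i$, read new terms of the sequence until one is accepted, accepting the value $z$ with probability $(1-g_i(z))/2$. Each trial succeeds with probability $1/2$, and the accepted value $Y_i$ has law $(1-g_i)P$.

The number of rejections for index $i$ is geometric with mean $1$. Given that number, the rejected values are i.i.d. with law $(1+g_i)P$, under which $V$ has mean $Tg_i$. The accepted values are independent of one another and of all the rejections.

Let $\tau$ be the total number of terms read. Then $\mathbb E[\tau]=2|I|$ and, coordinatewise,
$$\mathbb E\big[S'_\tau\mid(Y_i)_{i\in I}\big]=\sum_{i\in I}\big(V(Y_i)+Tg_i\big).$$
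Jensen's inequality and (7) finish the proof. □

*Proof of Theorem 2.1.* Write $\psi=\psi(\lambda)$ and $\beta=\lambda+2\psi$, so that $(1-w)\beta=\lambda$ and $w\beta=2\psi$.

Apply Lemma 3.1 to $H=Z$ at the point $y=(X_1,\dots,X_n)$, choosing $g_i=\xi_i$ at each step. By (1), this is a tilt with values in $[-b,1]$. With $M=\sum_i\xi_i(X_i)$, summing (5) gives
$$K_\xi Z=\mathbb E[Z]+(1-w)M-w|\xi|^2 .$$
Condition (2) holds for every point and every such tilt, so we may use it with $g=\xi$ even though $\xi$ depends on the point. Since $s|\xi|\le(s^2+|\xi|^2)/2$, we get
$$Z-wU\le\mathbb E[Z]+c+\frac w2s^2+(1-w)M-\frac w2|\xi|^2 .$$
Multiplying by $\beta$,
$$\beta(Z-wU)\le\beta(\mathbb E[Z]+c)+\psi s^2+\lambda M-\psi|\xi|^2 .$$

For $t\le1$ we have $e^{\lambda t}\le1+\lambda t+\psi t^2$. The function $\xi_i$ is centered, is at most $1$, and is determined by $X_1,\dots,X_{i-1}$. Hence
$$\mathbb E\big[e^{\lambda\xi_i(X_i)}\mid X_1,\dots,X_{i-1}\big]\le\exp\Big(\psi\int\xi_i^2\,dP_i\Big).$$
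Iterating gives $\mathbb E[e^{\lambda M-\psi|\xi|^2}]\le1$, and therefore
$$\log\mathbb E\big[e^{\beta(Z-wU)}\big]\le\beta(\mathbb E[Z]+c)+\psi s^2. \tag{8}$$
The same argument, with $U$ in place of $Z$ and $0$ in place of $c$, gives
$$\log\mathbb E\big[e^{\lambda U}\big]\le\beta\,\mathbb E[U]+\psi s^2. \tag{9}$$

Finally, $\lambda Z=(1-w)\,\beta(Z-wU)+w\,\lambda U$. By Hölder's inequality, (8) and (9),
$$\log\mathbb E\big[e^{\lambda Z}\big]\le\lambda(\mathbb E[Z]+c)+\psi s^2+2\psi\,\mathbb E[U].\qquad\square$$

*Proof that the conditions of [3] imply (1) and (2).* Let $Z$ be bounded. Those conditions provide functions $Z_i$, not depending on the $i$-th variable, and functions $Z_i'$ such that
$$Z_i'\le Z-Z_i\le1,\qquad\mathbb E_iZ_i'\ge0,\qquad\sum_i\mathbb E_i[(Z_i')^2]\le s^2,\qquad\sum_i(Z-Z_i)\le Z,$$
with $s^2=n\sigma^2$. In particular $\mathbb E_iZ\ge Z_i$, so (1) holds for $U=Z$ and some $b$.

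Fix a tilt $g$. The operators $\Pi_iH=\mathbb E_i[(1-g_i)H]$ are commuting Markov projections. Put $L=\sum_i(\Pi_i-\mathrm{Id})$. Then $K_g=e^{tL}$ when $e^{-t}=1-w$. Since $1-g_i\ge0$,
$$\Pi_iZ\ge Z_i+\mathbb E_i[(1-g_i)Z_i']\ge Z_i-\mathbb E_i[g_iZ_i'].$$
Summing over $i$ and using the Cauchy–Schwarz inequality gives $LZ\ge-(Z+s|g|)$. It follows that $t\mapsto e^te^{tL}(Z+s|g|)$ is nondecreasing. Thus $K_gZ+s|g|\ge(1-w)(Z+s|g|)$, which is (2) with $U=Z$ and $c=0$. □

*Proof of Theorem 2.2.* Fix $\lambda>0$, and take $w$ as in Theorem 2.1. Let $I$ be a random subset of $\{1,\dots,n\}$ that contains each index independently with probability $w$. Define
$$U(y)=\frac1w\,\mathbb E_I\Big\|\sum_{i\in I}V(y_i)\Big\| .$$
We have $\|V(z)-V(z')\|\le1$ for all $z,z'$. Changing one coordinate therefore changes $Z$ by at most $1$, and changes $U$ by at most $w^{-1}\mathbb P[i\in I]=1$. So both functions are bounded and (1) holds with $b=1$.

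Let $g$ be a tilt with values in $[-1,1]$. Under $\kappa_i$, the vector $V$ has mean $(1-w)V(y_i)-wTg_i$. By Jensen's inequality for each fixed $I$, followed by (6),
$$K_gU(y)\ge\frac1w\,\mathbb E_I\Big\|\sum_{i\in I}\big((1-w)V(y_i)-wTg_i\big)\Big\|\ge(1-w)U(y)-w\sqrt n\,\sigma|g| .$$
This is the second inequality in (2), with $s=\sqrt n\,\sigma$.

For the first, take $Y_i$ as in Lemma 3.2, independent of $I$. Put $\tilde y_i=Y_i$ for $i\in I$ and $\tilde y_i=y_i$ otherwise, so that $K_gZ(y)=\mathbb E[Z(\tilde y)]$. The Lipschitz property gives
$$Z(y)-Z(\tilde y)\le\Big\|\sum_{i\in I}V(y_i)\Big\|+\Big\|\sum_{i\in I}\big(V(Y_i)+Tg_i\big)\Big\|+\sum_{i\in I}\|Tg_i\|. \tag{10}$$
The first term on the right has mean $wU(y)$. By Lemma 3.2, applied conditionally on $I$, the second has mean at most $c:=m_k(1+2wn/k)$. By (6), the third has mean at most $w\sqrt n\,\sigma|g|$. This proves (2).

Lemma 3.2 also gives
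$$w\,\mathbb E[U]=\mathbb E[m_{|I|}]\le m_k(1+wn/k). \tag{11}$$
We now apply Theorem 2.1. Using $\lambda w\le2\psi(\lambda)$ and $2\psi(\lambda)/w=\lambda+2\psi(\lambda)$, we obtain
$$\log\mathbb E\big[e^{\lambda(Z-\mathbb E[Z])}\big]\le2\lambda m_k+\psi(\lambda)\Big(n\sigma^2+6\frac nkm_k+2m_k\Big)\le2\lambda m_k+v_k\psi(\lambda).$$

Markov's inequality with $\lambda=\log(1+x/v_k)$ gives (3). The standard bound $h^{-1}(t)\le\sqrt{2t}+t/3$ then shows that $Z-\mathbb E[Z]\ge2m_k+\sqrt{2v_kx}+x/3$ has probability at most $e^{-x}$. Moreover,
$$2m_k+\sqrt{2v_kx}+\frac x3\le\sqrt{2n\sigma^2x}+2m_k+4\sqrt{m_k\,\frac{nx}k}+\frac x3\le\sqrt{2n\sigma^2x}+4\Big(m_k+\frac{nx}k\Big).$$
Choosing the best $k$ proves (4). □

*Proof of Theorem 2.3.* Denote by $\bar\rho$ the minimum in the statement. Let $k$ be the least index with $\mu_k\ge nx/k$. It exists because $\mu_n\ge x$, and $k\ge2$ because $\mu_1\le1$. With $r=nx/k$, we have
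$$x\le r\le\mu_k\le k,\qquad\bar\rho\le\mu_{k-1}+\frac{nx}{k-1}\le\frac{2nx}{k-1}\le4r .$$
Put $t=2r/9$, $p=4r/(9k)$ and $\nu=np$. Then
$$t\ge6,\qquad p\le\frac49,\qquad\frac t\nu=\frac x{2r}\le\frac12,\qquad\frac{t^2}\nu=\frac x9\ge3. \tag{12}$$

Let $E$ be a set of $M$ points. Let $P$ give mass $p/M$ to each of them and mass $1-p$ to one further point. Let $\mathcal F$ consist of the indicators of the subsets of $E$ with at most $\lceil t\rceil$ elements. Their means and variances tend uniformly to $0$ as $M\to\infty$. So does the probability that some point of $E$ occurs twice among $X_1,\dots,X_n$. Hence, for $j\le n$,
$$\limsup_{M\to\infty}m_j\le\min(jp,\lceil t\rceil)\le\frac{4r}9\min\Big(\frac jk,1\Big)\le\frac49\mu_j .$$
The last step uses $r\le\mu_k$ and the two monotonicity assumptions. We fix $M$ so large that all the requirements on the class are met.

Let $N(y)$ be the number of indices $i\le n$ with $y_i\in E$, and define
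$$Z=\min\big((N-\nu)_+,\,t\big).$$
Suppose that $N(y)\ge N(y')$. On $E$, the difference of the two counting measures is integer-valued and has total mass $N(y)-N(y')$. It therefore gives mass at least $\min(N(y)-N(y'),t)$ to some set of at most $\lceil t\rceil$ points. This shows that
$$|Z(y)-Z(y')|\le\|S_n(y)-S_n(y')\| .$$
So $Z$ is a Lipschitz statistic, with $F(u)=\min_y\big(Z(y)+\|u-S_n(y)\|\big)$.

We use the following reverse Chernoff bound from [7]. If $N$ is binomial with parameters $n$ and $p\le1/2$, if $0<\epsilon\le1/2$, and if $\epsilon^2np\ge3$, then
$$\mathbb P[N\ge(1+\epsilon)np]\ge\exp(-9\epsilon^2np).$$
By (12) it applies with $\epsilon=t/\nu$, and it gives $\mathbb P[Z=t]\ge e^{-x}$. On the other hand,
$$\mathbb E[Z]\le\frac12\,\mathbb E|N-\nu|\le\frac{\sqrt\nu}2=\frac{3t}{2\sqrt x}\le\frac t3 .$$
On the event $\{Z=t\}$ we thus have $Z-\mathbb E[Z]\ge2t/3=4r/27\ge\bar\rho/27$. □

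*Proof of Theorem 2.4.* Put
$$B(u,t)=\Phi(\Phi^{-1}(u)+t),\qquad J(u)=\Phi'(\Phi^{-1}(u)).$$
The function $B$ is nondecreasing in both variables, $B(\cdot,s)$ is continuous on $[0,1]$, and $B(0,s)=0$. Direct differentiation gives, for $0<u<1$,
$$B_t=JB_u,\qquad JB_{uu}=-tB_u. \tag{13}$$

Fix $\eta\in(0,1/4)$. Constants in $O(\cdot)$ may depend on $\eta$ and $s$. Terms written $o(1)$ tend to zero as $n\to\infty$, at a rate depending only on $\eta$, $s$, $\varepsilon$ and $(m_k)$. Let
$$\ell=\frac{\varepsilon\sqrt n}2,\qquad w=\frac{1+s}{J(\eta)\,\ell},$$
and take $n$ large enough that $w<1/2$. Let $H=\chi(Z)$, where $\chi$ equals $1-\eta$ on $(-\infty,a]$, equals $\eta$ on $[a+\ell,\infty)$, and is affine in between. In Lemma 3.1 we then have $H_i\in[\eta,1-\eta]$ and $|\xi_i|\le1/\ell$.

Starting from $t_0=s$, define successively
$$\theta_i=\frac{(1-w)\xi_i}{J(H_{i-1})},\qquad q_i=\int\theta_i^2\,dP,\qquad g_i=-\frac{1-w}w\,t_{i-1}\theta_i,\qquad t_i=t_{i-1}\sqrt{1-q_i}.$$
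Since $|\theta_i|\le w/(1+s)$, the family $g$ is a tilt with values in $[-1,1]$. We have $t_{i-1}^2q_i=t_{i-1}^2-t_i^2$ and $t_{i-1}q_i\le2(t_{i-1}-t_i)$, so
$$w|g|\le s,\qquad\sum_it_{i-1}q_i\le2s. \tag{14}$$

Consider step $i$ at $y=(X_1,\dots,X_n)$, conditionally on $X_1,\dots,X_{i-1}$. Write $u=H_{i-1}$, $t=t_{i-1}$ and $q=q_i$. By (5), the increments of $H_i$ and $t_i$ are
$$\Delta u=J(u)\big(\theta_i(X_i)+tq\big),\qquad\Delta t=-\frac{tq}2+O(tq^2).$$
The function $B$ is smooth on $[\eta,1-\eta]\times[0,s]$, and $B_{uuu}=O(t)$ there because $B(u,0)=u$. By Taylor's formula, the increment of $B$ equals
$$B_u\Delta u+\tfrac12B_{uu}(\Delta u)^2+B_t\Delta t+O\big(t|\Delta u|^3+|\Delta t||\Delta u|+|\Delta t|^2\big).$$
By (13), its conditional mean is
$$JB_u\,tq\,\big(1-\tfrac12-\tfrac12\big)+O(wtq)=O(wtq).$$
Summing over $i$ and using (14),
$$\mathbb E[B(H_n,s)]\ge\mathbb E[B(H_n,t_n)]\ge B(\mathbb E[H],s)-O(w). \tag{15}$$

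It remains to show that $H_n$ is small on most of the set $G=\{Z>a+\sigma s\sqrt n+2\ell\}$. Fix $y$ and its tilt $g$, and put $k=\lceil wn\rceil$. Define $I$, $U$ and $\tilde y$ as in the proof of Theorem 2.2, with the present $w$. Inequalities (10) and (11) hold for any value of $w$.

By (6) and (14), the last term of (10) has mean at most $\sigma s\sqrt n$. Its variance is at most $wn\le k$, since $\|Tg_i\|\le1$. With Lemma 3.2 this gives
$$\mathbb E\big[\big(Z(y)-Z(\tilde y)-\sigma s\sqrt n\big)_+\big]\le R(y):=wU(y)+3m_k+\sqrt k .$$
If $y\in G$ and $Z(\tilde y)<a+\ell$, the positive part on the left exceeds $\ell$. Markov's inequality therefore yields
$$H_n=\mathbb E[H(\tilde y)]\le\eta+R(y)/\ell\qquad\text{for }y\in G .$$
By (11), $\mathbb E[R]\le5m_k+\sqrt k$. Both $k$ and $\ell$ are of order $\sqrt n$, and $m_k/k\to0$, so $\mathbb E[R]/\ell=o(1)$. Hence $\mathbb P[G\cap\{H_n>2\eta\}]=o(1)$, and
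$$\mathbb E[B(H_n,s)]\le\mathbb P[G^c]+B(2\eta,s)+o(1).$$

We combine this with (15) and the bound $\mathbb E[H]\ge(1-\eta)\mathbb P[Z\le a]$:
$$\mathbb P[G^c]\ge B\big((1-\eta)\mathbb P[Z\le a],s\big)-B(2\eta,s)-o(1).$$
Since $B(\cdot,s)$ is uniformly continuous and vanishes at $0$, we can choose $\eta$, depending only on $s$ and $\varepsilon$, so that the right-hand side is at least $B(\mathbb P[Z\le a],s)-\varepsilon/2-o(1)$. Taking $n_0$ large enough completes the proof. □
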